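# A short proof of the feasibility theorem for Markov decision processes with burstiness constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golan and Shimkin characterized the states and policies of a Markov Decision Process (MDP) that meet $(\sigma,\rho)$-burstiness constraints with probability one. Their feasibility function is the maximal solution of a fixed-point equation and the limit of value iteration, and it determines which actions a feasible policy may use. We give a short, self-contained proof of this result for any number of constraints, arbitrary real parameters, and history-dependent randomized policies. The proof compares the supports of the state distributions with the value iterates through a single chain of inclusions. It does not use the dynamic programming principle, and it treats finite and infinite horizons together.

*Keywords:* Constrained Markov decision processes; Burstiness constraints; Controlled invariance

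## 1. Introduction

A $(\sigma,\rho)$-burstiness constraint limits the cost accumulated over every window of time. For costs $d_t$ and a horizon $N\le\infty$, it reads

$$\sum_{t=t_1}^{t_2}(d_t-\rho)\le\sigma,\qquad 0\le t_1\le t_2<N. \tag{1}$$

The notion comes from network calculus (Cruz, 1991). Golan & Shimkin (2023) imposed it, with probability 1 (w.p. 1), on the costs of an MDP. Their main result is the characterization of infinite-horizon feasibility, stated in three parts as their Theorems 16, 17 and 20. The present paper simplifies its proof.

After a state augmentation, (1) asks that the state remain in a given set. Such problems are classical in control (Bertsekas & Rhodes, 1971; Bertsekas, 1972) and in the theory of safety games (Grädel, Thomas, & Wilke, 2002). Related MDP models have energy constraints (Brázdil, Kučera, & Novotný, 2016) or almost-sure budgets (Castellano, Min, Bazerque, & Mallada, 2022; McMahan & Zhu, 2024).

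The usual proof, which Golan and Shimkin follow, has five components:

- (a) The feasible sets obey the dynamic programming principle. Written out, this requires restarting a policy after a transition and splicing continuation policies together.
- (b) The limit of value iteration is a fixed point.
- (c) A policy can keep the state inside a fixed point.
- (d) The feasible set is the largest fixed point.
- (e) A feasible policy never uses an action that may lead out of the feasible set.

The most compact treatments known to us concern general MDPs. Wang & Zhang (2026, Theorem 1) establish (b)–(d), relying on the finite-horizon meaning of the iterates, which is (a). Oh, Nguyen, Hu, & Fisac (2025, Lemma 1) observe that the states reached by a safe policy form a controlled invariant set. This yields (e) once the maximal invariant set has been identified. The game-theoretic proof replaces (a) by a rank-decreasing strategy for an opponent, and then translates from games back to probabilities.

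Our proof keeps the standard short arguments for (b) and (c). Its remaining step is a time-indexed form of the observation of Oh et al., joined to the classical induction that places an invariant set inside every iterate. These ideas are not ours. The gain over the general treatments above is a smaller number of steps, rather than a new principle. Specifically:

1. Component (a) is removed from the proof and becomes a consequence. No policy is restarted or spliced, and no opponent is introduced.
2. Components (d) and (e) follow from the same one-line lemma.
3. One argument covers all horizons, so no separate finite-horizon theory is needed.

Sections 2 and 3 describe the model and its augmentation. Section 4 contains the proof, and Section 5 applies it to optimization. Section 6 shows that value iteration need not terminate, and Section 7 concludes.

## 2. Model and problem formulation

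### 2.1. The underlying MDP

The model has a finite state set $S$, finite nonempty action sets $A_s$, and transition probabilities $p(s'|s,a)$. The horizon is $N\in\{1,2,\dots\}\cup\{\infty\}$. Times $t$ are always finite nonnegative integers, and we set $\infty-t=\infty$. A policy assigns to each finite history a probability distribution over the available actions.

From a given initial state there are finitely many possible histories of each length. No measurability questions therefore arise. A condition on finite histories holds at all times w.p. 1 exactly when it holds for each history of positive probability.

### 2.2. Burstiness constraints

Fix costs $d(s,a)\in\mathbb R^m$ and parameters $\rho\in\mathbb R^m$, $\sigma\in\mathbb R^m_+$. Inequalities, maxima and positive parts of vectors are taken componentwise. A policy is *feasible from* $s$ if, starting at $s$, the costs $d_t=d(s_t,a_t)$ satisfy (1) w.p. 1. The problem is to describe all feasible policies, and the states from which one exists.

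## 3. Burstiness variables and the augmented model

We use the recursion of Lindley (1952), which Konstantopoulos & Anantharam (1995) and Golan & Shimkin (2023) applied to burstiness constraints:

$$y_{t+1}=(y_t+d_t-\rho)^+. \tag{2}$$

**Lemma 1.** *If $y_0=0$, then (1) holds if and only if $y_t\le\sigma$ for all $t\le N$.*

**Proof.** By induction, $y_t=\max_{0\le j\le t}\sum_{i=j}^{t-1}(d_i-\rho)$. Indeed, adding $d_t-\rho$ extends each sum by one term, and the positive part adjoins the empty sum. The empty sum imposes no condition, since $\sigma\ge0$. □

The augmented state is $x_t=(s_t,y_t)\in X=S\times\mathbb R^m_+$. Let

$$K=\{(s,y)\in X: y\le\sigma\}.$$

**Definition 1.** A policy is *feasible from* $x\in X$ if, starting at $x_0=x$, we have $x_t\in K$ for all $t\le N$, w.p. 1. The state $x$ is *feasible* if such a policy exists.

Given $y_0$, the original history determines $y_t$, so the two models have the same policies. By Lemma 1, feasibility from $s$ is the same as feasibility from $(s,0)$.

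The possible successors of $x=(s,y)$ under action $a$ form the set

$$\Gamma(x,a)=\big\{\big(s',(y+d(s,a)-\rho)^+\big):p(s'|s,a)>0\big\}.$$

Under any policy, if the event $\{x_t=x,\ a_t=a\}$ has positive probability, then the distribution of $x_{t+1}$ given this event has support $\Gamma(x,a)$.

## 4. Feasibility analysis

### 4.1. Feasibility sets

For $x=(s,y)$ and $Z\subset X$, define

$$U(x,Z)=\{a\in A_s: x\in K,\ \Gamma(x,a)\subset Z\},\qquad \mathcal F(Z)=\{x:U(x,Z)\neq\emptyset\}.$$

Both sets increase with $Z$, and $\mathcal F(Z)\subset K$. In terms of indicator functions, $\mathbf 1_{\mathcal F(Z)}=\mathcal L(\mathbf 1_Z)$, where

$$\mathcal L(v)(x)=\mathbf 1_K(x)\max_{a\in A_s}\ \min_{x'\in\Gamma(x,a)}v(x')$$

is the operator of Golan and Shimkin. Define the value iterates and their intersection by

$$Z_0=K,\qquad Z_{k+1}=\mathcal F(Z_k),\qquad Z_\infty=\bigcap_{k<\infty}Z_k.$$

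At this point we attach no probabilistic meaning to these sets.

**Lemma 2** (Comparison). *Let $R_t\subset K$ for $t\le N$, and suppose that $R_t\subset\mathcal F(R_{t+1})$ for $t<N$. Then $R_t\subset Z_{N-t}$ for all $t\le N$.*

**Proof.** For every finite $k\le N-t$, monotonicity of $\mathcal F$ gives

$$R_t\subset\mathcal F(R_{t+1})\subset\dots\subset\mathcal F^k(R_{t+k})\subset\mathcal F^k(K)=Z_k.\qquad\square$$

### 4.2. Feasible states and policies

For $t<N$, write $U_t(x)=U(x,Z_{N-t-1})$. When $N=\infty$, this set equals $U(x,Z_\infty)$ for every $t$.

**Theorem 3** (Feasibility). *Let $1\le N\le\infty$.*

(i) *The sets $Z_k$ decrease, and $Z_\infty$ is the largest solution of $Z=\mathcal F(Z)$.*

(ii) *A policy is feasible from $x$ if and only if, starting at $x$,*

$$a_t\in U_t(x_t)\quad\text{for all }t<N,\ \text{w.p. }1. \tag{3}$$

(iii) *The set of feasible states is $Z_N$. Any policy that chooses from $U_t(x_t)$ whenever this set is nonempty is feasible from every $x\in Z_N$.*

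**Proof.** (i) Since $Z_1\subset Z_0$ and $\mathcal F$ is monotone, the $Z_k$ decrease. For each $x$, the finite sets $U(x,Z_k)$ therefore decrease, and by definition their intersection is $U(x,Z_\infty)$. This intersection is nonempty exactly when all of them are, so

$$\mathcal F(Z_\infty)=\bigcap_{k<\infty}\mathcal F(Z_k)=Z_\infty.$$

If $Z=\mathcal F(Z)$, then Lemma 2 with infinite horizon and $R_t\equiv Z$ gives $Z\subset Z_\infty$.

(ii) Take a policy that is feasible from $x$, and let $R_t\subset K$ be the support of $x_t$. If $(x_t,a_t)=(z,a)$ has positive probability, then $\Gamma(z,a)\subset R_{t+1}$, so $a\in U(z,R_{t+1})$. Every $z\in R_t$ occurs in such a pair, and hence $R_t\subset\mathcal F(R_{t+1})$. Lemma 2 now gives $U(z,R_{t+1})\subset U_t(z)$, which proves (3).

Conversely, $a_t\in U_t(x_t)$ forces $x_t\in K$ and $x_{t+1}\in Z_{N-t-1}\subset K$.

(iii) The set $U_t(z)$ is nonempty exactly when $z\in\mathcal F(Z_{N-t-1})=Z_{N-t}$, where we use (i) if $N=\infty$. Thus (3) at $t=0$ shows that every feasible state lies in $Z_N$. For a policy of the stated kind,

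$$x_t\in Z_{N-t}\ \Longrightarrow\ a_t\in U_t(x_t)\ \Longrightarrow\ x_{t+1}\in Z_{N-t-1}.$$

If $x_0\in Z_N$, then (3) follows by induction, and the policy is feasible. □

For $N=\infty$, the theorem says that the feasibility function is $v^*=\mathbf 1_{Z_\infty}$. It is the maximal binary solution of $v=\mathcal L(v)$ and the decreasing limit of $\mathcal L^k(\mathbf 1_K)$, and it determines the feasible policies through (3). These are Theorems 16, 17(i) and 20 of Golan & Shimkin (2023).

For $N<\infty$, the theorem identifies the feasibility function with $N-t$ stages remaining as $v_t=\mathbf 1_{Z_{N-t}}$. Hence $v_t=\mathcal L(v_{t+1})$, which is their Theorem 6. Parts (ii) and (iii) give their Theorem 10.

**Remark 1.** Our action sets include the requirement $x\in K$. It appears in Eq. (21) of Golan & Shimkin (2023) but is left out of their Eq. (34). This makes no difference for initial states in $K$. Outside $K$ the requirement is needed, since the first transition may lead back into $Z_\infty$.

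### 4.3. Convergence and stationary policies

The first two parts of the next result are Theorems 17(ii) and 22 of Golan & Shimkin (2023).

**Corollary 4.**

(i) *(Other initial conditions.) If $Z_\infty\subset W\subset K$, then $\mathcal L^k(\mathbf 1_W)\to\mathbf 1_{Z_\infty}$ pointwise.*

(ii) *(Finite-time convergence.) Suppose that, for each $i$, the numbers $\sigma_i$, $\rho_i$ and $d_i(s,a)$ are integer multiples of some $\beta_i>0$. Then value iteration on the grid $G=S\times\prod_i\beta_i\mathbb N_0$, started at $K\cap G$, reaches $Z_\infty\cap G$ within $|S|\prod_i(1+\sigma_i/\beta_i)$ steps.*

(iii) *(Stationarity.) There is a single deterministic stationary policy $f$ that, for every horizon $N$, is feasible from all of $Z_N$.*

**Proof.** (i) By monotonicity, $Z_\infty\subset\mathcal F^k(W)\subset Z_k$.

(ii) Successors of grid points are grid points. The grid iteration $Z\mapsto\mathcal F(Z)\cap G$ therefore produces the sets $Z_k\cap G$. Each step removes a point until the sequence becomes constant, and the stated bound is $|K\cap G|$.

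(iii) The sets $U(x,Z_k)$, $k\le\infty$, are nested subsets of a finite set. Choose $f(x)$ in the smallest nonempty one, or arbitrarily if all are empty, and apply Theorem 3(iii). □

## 5. Constrained optimization

Consider any objective determined by the law of the trajectory, such as the expected finite-horizon reward or the expected discounted reward. Following Golan and Shimkin, form the *pruned model* by keeping, at time $t$, only the states $x\in Z_{N-t}$ and the actions in $U_t(x)$. As seen in the proof of Theorem 3(iii), these action sets are nonempty and lead only to retained states. For $N=\infty$, the pruned model does not depend on time.

Two policies *agree from* $x$ if they prescribe the same action distribution after every history that has positive probability from $x$ under the first. By induction on the length of the history, they then induce the same law.

**Theorem 5** (Optimal policies). *Let $x\in Z_N$. A policy is feasible from $x$ if and only if it agrees from $x$ with a policy of the pruned model. It is optimal among feasible policies if and only if that pruned policy is optimal from $x$.*

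**Proof.** A policy that agrees with a pruned policy satisfies (3), so it is feasible.

Conversely, let $\pi$ be feasible from $x$. By (3), its histories of positive probability belong to the pruned model, and after them it uses only retained actions. Replace $\pi$ by $f$ at each pruned history where $\pi$ could use a deleted action. The result is a pruned policy that agrees with $\pi$ from $x$.

The two problems thus maximize the same objective over the same set of laws. □

This gives Theorem 25 of Golan & Shimkin (2023). Their Theorem 23 is ordinary backward induction in the finite-horizon pruned model.

**Remark 2.** Definition 4 of that paper asks for agreement on all pruned histories. For the "only if" assertions, histories of probability zero must be exempted, as they are here. To see this, take one state, $\sigma=\rho=0$, zero rewards, and actions $a,b,c$ with costs $0,0,1$. Consider the policy that plays $a$ unless $b$ has been played, in which case it plays $c$. It is feasible and optimal, yet it prescribes a deleted action after a pruned history.

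## 6. An illustrative example

On a finite graph, the fixed-point property in Theorem 3(i) is usually obtained by waiting for the iteration to stop. The following example shows that this shortcut does not prove the full theorem.

Take a single state, which we omit from the notation, and let $m=2$, $\rho=0$ and $\sigma=(1,1)$. Fix an irrational $\alpha\in(0,1)$. The actions are the numbers $\alpha$ and $\alpha-1$, with $d(a)=(a,-a)$. Start from $y_0=(\varepsilon,1)$, where $0<\varepsilon\le1$. Write $C_t=a_0+\dots+a_{t-1}$, and let $\{u\}$ denote the fractional part of $u$.

By (2), $y_t\ge(\varepsilon+C_t,\,1-C_t)$. Thus $y_t\le\sigma$ requires $0\le C_t\le1-\varepsilon$. Since $C_t-t\alpha$ is an integer, this forces $C_t=\{t\alpha\}\le1-\varepsilon$.

Conversely, the choices $a_t=\{(t+1)\alpha\}-\{t\alpha\}$ are available actions, and they give exactly $y_t=(\varepsilon+\{t\alpha\},\,1-\{t\alpha\})$. Theorem 3(iii) therefore yields

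$$(\varepsilon,1)\in Z_k\iff\varepsilon\le\varepsilon_k,\qquad\text{where }\ \varepsilon_k=1-\max_{t\le k}\{t\alpha\}.$$

Each $\varepsilon_k$ is positive, and $\varepsilon_k\to0$ because the points $\{t\alpha\}$ are dense in $[0,1]$. Hence $(\varepsilon_k,1)\in Z_k\setminus Z_\infty$ for every finite $k$, and the iteration never stops.

## 7. Conclusion

The supports of a feasible policy satisfy $R_t\subset\mathcal F(R_{t+1})$, so they lie inside the value iterates. The iterates, in turn, supply actions that keep the constraints satisfied. These two facts characterize feasibility over every horizon. The passage to the infinite horizon needs only that a decreasing sequence of nonempty finite sets has a common element.

The form of recursion (2) plays no part in the proof of Theorem 3. The same proof therefore applies to other almost-sure constraints that keep a deterministically updated variable in a given set. It does not extend to constraints required only with high probability, since these depend on more than supports.
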